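# Discrete time optimal control with frequency constraints: a quasi-polynomial global algorithm and a matching conditional lower bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the global solution of discrete time optimal control problems with (a) compact, possibly nonconvex, pointwise constraints on the states and the control actions, (b) at most $K$ forbidden frequency bands for each component of the state and control trajectories, and (c) Lipschitz dynamics and costs. The dimensions and the Lipschitz constant are fixed. For horizon $T$ and tolerance $\varepsilon\le 1/T$, we establish a Bellman recursion with $O(K\log T\log(1/\varepsilon))$ additional states. It solves the problem globally, to within $\varepsilon$ in the cost and in the constraints, in time $2^{O(K\log T\log^2(1/\varepsilon))}$. Assuming the exponential time hypothesis, we prove that this exponent is optimal up to a constant factor when $K$ and $\log(1/\varepsilon)$ are fixed integer powers of $\log T$. In particular, under this hypothesis, the problem with two states, two controls, one stop band and tolerance $1/T$ has complexity $2^{\Theta(\log^3T)}$. We also prove an unconditional matching bound on the memory needed to monitor a frequency constraint along a trajectory.

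## 1. Introduction

Optimal control has two classical methods of synthesis. The maximum principle narrows down the candidates for optimality. Dynamic programming finds a global optimum, and for a plant of fixed dimension it does so with an effort polynomial in the horizon and the inverse tolerance. Both were designed for constraints that act at one instant of time.

Kotpalliwar, Paruchuri, Chatterjee and Banavar [KPCB19] considered nonsmooth systems subject to two kinds of constraints at once:

- pointwise constraints on the states and the control actions, which describe safe operating regions and actuator limits, and
- constraints on the discrete Fourier transforms (DFTs) of the state and control trajectories, which describe unwanted vibrations and actuator bandwidth.

They studied first order necessary conditions, following [PC19, KPPCB18, ACB18], with computationally tractable synthesis as the stated aim. For nonconvex problems such conditions do not identify a global optimum, so they leave open whether that aim can be met.

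There is reason to doubt that it can. A single stop band typically imposes a number of equations proportional to the horizon, each involving the whole trajectory. These equations cannot in general be rewritten as pointwise constraints on the plant [PC19, Remark 2.1]. Adding one state per equation makes dynamic programming exponential in the horizon. Filtering the control after the design can violate the other constraints [KPCB19, §6.1].

This article determines the computational price of frequency constraints, for Lipschitz data on compact sets of fixed dimension. Let $K$ bound the number of stop bands, let $\varepsilon\le1/T$ be the tolerance in the cost and the constraints, and put $\lambda=\lceil\log(1/\varepsilon)\rceil$. We make two contributions.

The first is a dynamic programming principle with only $O(K\lambda\log T)$ additional states. It yields a global algorithm with running time $2^{O(K\lambda^2\log T)}$. No convexity, differentiability, controllability or constraint qualification is needed.

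The second, and the main one, is a converse. If $\log^2(K\lambda)$ is at most a small constant times $\log T$, then, for suitable horizons, every 3-SAT formula with up to a constant times $K\lambda^2\log T$ variables can be encoded in a problem with two states and two controls. Under the exponential time hypothesis, each of the three factors in our exponent is therefore necessary. For one stop band and $\varepsilon=1/T$, the problem can be solved in quasi-polynomial time and, under that hypothesis, not in polynomial time. The proof uses the frequency constraint as a delay-line memory, and builds a large memory recursively from a small one.

The algorithm combines known tools. State augmentation is classical; Jones and Peet [JP18] develop it for nonseparable costs. Approximation of singular kernels by sums of exponentials is standard [BM05, GMR19], and quasi-polynomial algorithms are known for thermal states of long-range spin chains [AKKK24]. The quantity $\log T\log(1/\varepsilon)$ is familiar as the width of the transition region of time- and band-limiting operators [LW80, KZWRD16].

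Such rank estimates do not imply computational hardness: convex instances have the same ranks and are convex programs. The closest lower bound that we know is Kisfaludi-Bak's tight quasi-polynomial bound for independent sets in the hyperbolic plane [KB18], whose geometry suggested our arrangement of time scales. There the reduction chooses the interaction graph. Here the long-range interaction is one prescribed dense kernel, and it must be operated through two scalar states. We know of no earlier quasi-polynomial algorithm, or matching lower bound, for frequency constrained optimal control.

In §2 we state the problem, and §3 contains preliminaries. The results appear in §4 and are proved in §5 and §6. An example is given in §7, and Appendix A contains three auxiliary lemmas.

## 2. Problem Setup

Consider the control system
$$x_{t+1}=f_t(x_t,u_t)\qquad\text{for }t=0,\dots,T-1,\tag{2.1}$$
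where $x_t\in\mathbb R^d$, $u_t\in\mathbb R^m$ and $T\ge2$. For a signal $z\in\mathbb R^N$ and a set $\Omega=-\Omega\subset\mathbb Z/N\mathbb Z$, define the *leakage* of $z$ into $\Omega$ by
$$E_\Omega(z):=\sum_{\xi\in\Omega}|\hat z_\xi|^2,\qquad \hat z_\xi:=N^{-1/2}\sum_{t=0}^{N-1}z_te^{-2\pi\mathrm i\xi t/N}.$$
This is the squared distance from $z$ to the real signals whose DFT vanishes on $\Omega$. Our problem is
$$\boxed{\begin{aligned}&\text{minimize}&&J(x,u):=\sum_{t=0}^{T-1}c_t(x_t,u_t)+c_T(x_T)\\&\text{subject to}&&\text{dynamics (2.1)},\\&&&x_t\in\mathbb S_t\ \ (0\le t\le T),\qquad u_t\in\mathbb U_t\ \ (0\le t<T),\\&&&E(x,u)=0,\end{aligned}}\tag{2.2}$$
with the following data.

**(2.2-a)** The sets $\mathbb S_t\subset[-1,1]^d$ and $\mathbb U_t\subset[-1,1]^m$ are nonempty and closed.

**(2.2-b)** On these cubes $f_t$ and $c_t$ are $L$-Lipschitz, and $|c_t|\le L$. The positive integers $d,m,L$ are fixed.

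**(2.2-c)** Each scalar component of $x$ (of length $T+1$) and of $u$ (of length $T$) has its own symmetric *stop set*. This set is a union of at most $K$ cyclic intervals, where $1\le K\le T$. The quantity $E(x,u)$ is the sum of the leakages of all components into their stop sets.

Let $J^*$ be the optimal value, with $J^*=+\infty$ if (2.2) is infeasible. Throughout, logarithms are to base 2 and unmarked norms are Euclidean. The tolerance $\varepsilon\le1/T$ is the reciprocal of an integer, and $\lambda:=\lceil\log(1/\varepsilon)\rceil$.

**Definition 2.1.** A pair $(x,u)$ with values in the cubes is *$\varepsilon$-admissible* if $E(x,u)\le\varepsilon^2$ and, for every $t$,
$$\operatorname{dist}(x_t,\mathbb S_t)\le\varepsilon,\qquad\operatorname{dist}(u_t,\mathbb U_t)\le\varepsilon,\qquad\|x_{t+1}-f_t(x_t,u_t)\|\le\varepsilon.$$
It is an *$\varepsilon$-solution* if also $J(x,u)\le J^*+\varepsilon$. An algorithm *solves (2.2) to tolerance $\varepsilon$* if it returns an $\varepsilon$-solution or correctly declares (2.2) infeasible.

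**Remark 2.2.** The constraints (2.2-c) are the band elimination constraints of [KPCB19, PC19]. We do not treat the arbitrary smooth constraint maps that [KPCB19] also permits. Compact sets other than cubes are handled by scaling.

## 3. Preliminaries

An algorithm is a deterministic Turing machine. It receives $T$, $\varepsilon$ and the stop sets. It may query the values of $f_t$, $c_t$, $\operatorname{dist}(\cdot,\mathbb S_t)$ and $\operatorname{dist}(\cdot,\mathbb U_t)$ at dyadic points, to any requested number of bits. In our lower bound these queries are answered from an explicit description of the instance, so the difficulty does not come from hidden data.

The *exponential time hypothesis* (ETH) [IP01] asserts that, for some $\delta>0$, 3-SAT with $v$ variables cannot be decided in time $O(2^{\delta v})$.

The next notion describes a finite state augmentation that enforces a frequency constraint regardless of the plant.

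**Definition 3.1.** A *monitor* for $(\Omega,\varepsilon)$ is a nondeterministic automaton with a finite state set $\mathcal Q$ that reads $z_0,\dots,z_{N-1}\in[-1,1]$ in order. Its transition relations are arbitrary time-dependent subsets of $\mathcal Q\times[-1,1]\times\mathcal Q$. It must accept every $z$ with $E_\Omega(z)=0$, and no $z$ with $E_\Omega(z)>\varepsilon^2$.

Our lower bounds use the following stop set. For $n$ odd and $N=2Kn$, let
$$\Omega_{K,n}:=\Big\{\xi\in\mathbb Z/N\mathbb Z:\ \xi\not\equiv -\tfrac{n-1}2,\dots,\tfrac{n-1}2\pmod{2n}\Big\}.$$
It consists of $K$ intervals. For $K=1$ it is the low-pass constraint at half the Nyquist frequency. Write $z^\kappa_i:=z_{Ki+\kappa}$ for $0\le\kappa<K$ and $0\le i<2n$, and put $\alpha_i:=\pi i/(2n)$.

**Lemma 3.2.** *We have $E_{\Omega_{K,n}}(z)=0$ if and only if, for every $\kappa$ and every $0\le\theta<n$,*
$$z^\kappa_{2\theta+1}=\sum_{\theta'=0}^{n-1}\frac{(-1)^{\theta-\theta'}}{n\sin(\alpha_{2\theta+1}-\alpha_{2\theta'})}\,z^\kappa_{2\theta'}.\tag{3.1}$$
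*The squares of the coefficients in each such sum add up to $1$.*

*Proof.* Restrict an exponential of frequency $\xi$ to the times $Ki+\kappa$. The result is a multiple of an exponential of length $2n$ and frequency $\xi\bmod 2n$. By comparing dimensions, $z$ has zero leakage exactly when every $z^\kappa$ is a trigonometric polynomial of degree at most $(n-1)/2$.

Such a polynomial has arbitrary even samples. Its odd samples are obtained from the Dirichlet kernel $\sin(\pi s)/(n\sin(\pi s/n))$ at $s=\theta-\theta'+\frac12$, which gives (3.1). This half-sample shift multiplies each Fourier coefficient by a number of modulus one, so its matrix is orthogonal. ∎

## 4. Main results

**Theorem 4.1.** *Consider (2.2) with its data, let $\varepsilon\le1/T$, and put $\mu:=3L(T+1)/\varepsilon^2$. There exist a constant $C=C(d,m,L)$, an integer $r\le CK\lambda\log T$, a linear filter*
$$y_{t+1}=Ay_t+B_t(x_t,u_t),\qquad y_0=0\in\mathbb R^r,$$
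*and quadratic forms $e_t(x,u,y)$ and $e_T(x,y)$, for which the following statements hold. The filter and the forms depend only on $d,m,L,T,\varepsilon$ and the stop sets.*

*(i) Put $V_t(x,y):=+\infty$ for $x\notin\mathbb S_t$, and otherwise*
$$\begin{aligned}V_T(x,y)&:=c_T(x)+\mu e_T(x,y),\\V_t(x,y)&:=\min_{u\in\mathbb U_t}\Big\{c_t(x,u)+\mu e_t(x,u,y)+V_{t+1}\big(f_t(x,u),\,Ay+B_t(x,u)\big)\Big\}.\end{aligned}$$
*Suppose that (2.2) is feasible. Start from a minimizer of $V_0(\cdot,0)$ and apply minimizing controls. The resulting pair is an $\varepsilon$-solution, and it satisfies the dynamics and the pointwise constraints exactly.*

*(ii) An algorithm solves (2.2) to tolerance $\varepsilon$ in time $2^{CK\lambda^2\log T}$.*

**Theorem 4.2.** *There is an absolute constant $c>0$ with the following property. Suppose that*
$$T+1=2Kn\ \text{ with }n\text{ odd},\qquad\varepsilon\le1/T,\qquad\log^2(K\lambda)\le c\log T.\tag{4.1}$$
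*From any 3-CNF formula with at most $cK\lambda^2\log T$ variables and no repeated clauses, one can construct in time $2^{O(\lambda)}$ an instance of (2.2) in which*

- *$d=m=2$, $L=4$, $x_{t+1}=u_t$, $\mathbb S_t=\mathbb U_t=[-1,1]^2$ and $c_t\ge0$, and*
- *the only nonempty stop set is $\Omega_{K,n}$, imposed on the second state component.*

*If the formula is satisfiable, then $J^*=0$. Otherwise every $\varepsilon$-admissible pair has $c_t(x_t,u_t)>2\varepsilon$ for some $t$. A query of $b$ bits to the data can be answered in time $2^{O(\lambda)}b^{O(1)}$.*

**Corollary 4.3.** *Assume ETH, and fix integers $a\ge0$ and $b\ge1$. Consider the instances of (2.2) with $d=m=2$, $L=4$, $K\le(\log T)^a$ and $2^{-(\log T)^b}\le\varepsilon\le1/T$. They can be solved to tolerance $\varepsilon$ in time $2^{O((\log T)^{a+2b+1})}$. For some $c'>0$, they cannot all be solved in time $O(2^{c'(\log T)^{a+2b+1}})$. In particular, for $K=1$ and $\varepsilon=1/T$ the optimal exponent has order $\log^3T$.*

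*Proof.* The upper bound is Theorem 4.1. For the lower bound, let $\nu$ be a large integer and take
$$n=2^\nu-1,\qquad K=\nu^a,\qquad T=2Kn-1,\qquad1/\varepsilon=\max\{T,2^{\nu^b}\}.$$
These parameters belong to the stated class and satisfy (4.1). Both $K\lambda^2\log T$ and $(\log T)^{a+2b+1}$ have order $\nu^{a+2b+1}$.

Given a formula with $v$ variables, choose the least $\nu$ for which Theorem 4.2 applies. Then $(\log T)^{a+2b+1}=O(v)$ and $\lambda=o(v)$. The instance is feasible, because the zero pair is. An $\varepsilon$-solution costs at most $\varepsilon$ if the formula is satisfiable, and more than $2\varepsilon$ otherwise. An algorithm with the excluded running time would therefore decide 3-SAT in time $2^{O(c'v)+o(v)}$. This contradicts ETH if $c'$ is small. ∎

The corresponding statement about memory needs no hypothesis from complexity theory.

**Theorem 4.4.** *Under (4.1), the least number of states of a monitor for $(\Omega_{K,n},\varepsilon)$ is $2^{\Theta(K\lambda^2\log T)}$.*

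**Remark 4.5.** Without frequency constraints one takes $r=0$, and the algorithm of §5 runs in time polynomial in $T/\varepsilon$. The superpolynomial cost in Corollary 4.3 is thus caused by the frequency constraint.

**Remark 4.6.** The nonconvexity in Theorem 4.2 can be moved from the cost to the dynamics. Add a third state with $x^{(3)}_{t+1}=c_t(x_t^{(1)},x_t^{(2)},u_t)$, constrain it to be zero, and replace the cost by zero. The new problem is feasible if the formula is satisfiable, and has no $\varepsilon$-admissible pair otherwise. So the lower bound also holds for motion planning with Lipschitz dynamics and box constraints.

**Remark 4.7.** The results are asymptotic. The constant $c$ that we obtain is extremely small, and the hard instances have time-varying data. We make no claim about exact feasibility, or about tolerances larger than $1/T$.

## 5. Proof of Theorem 4.1

**Sketch of the proof.** We proceed in three steps.

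- Step (I): The leakage is written, up to a small error, as a running cost along a linear filter.
- Step (II): This running cost is added to $J$ as a penalty.
- Step (III): The penalized problem is reduced to a shortest path problem.

Implied constants in this section depend only on $d,m,L$.

### 5.1. Step (I): Leakage as a running cost

Let $z\in[-1,1]^N$, and write $\Omega$ as a union of at most $K$ disjoint intervals $\{a,\dots,b\}$. To each interval attach the edge $\omega=2\pi(b+\frac12)/N$ with sign $\sigma_\omega=1$, and the edge $\omega=2\pi(a-\frac12)/N$ with sign $\sigma_\omega=-1$. Put $\chi_\tau:=1/(N\sin(\pi\tau/N))$. For $1\le\tau<N$,
$$\frac1N\sum_{\xi\in\Omega}\cos\frac{2\pi\xi\tau}N=\frac{\chi_\tau}2\sum_\omega\sigma_\omega\sin\omega\tau.$$
Hence
$$E_\Omega(z)=\frac{|\Omega|}N\sum_tz_t^2+\sum_tz_t\sum_\omega\sigma_\omega\operatorname{Im}\Big(e^{\mathrm i\omega t}\sum_{s<t}\chi_{t-s}e^{-\mathrm i\omega s}z_s\Big).\tag{5.1}$$

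For an integer $M\ge2$, Lemma A.1 gives $O(M\log N)$ nodes $\rho\in[0,1]$ and real weights $w_\rho$ such that
$$\Big|\chi_\tau-\sum_\rho w_\rho(\rho^{\tau-1}+\rho^{N-1-\tau})\Big|\le2^{-M}.$$
For each pair $(\omega,\rho)$ introduce two complex states, both initially zero:
$$g_{t+1}^{\omega,\rho}=\rho\,g_t^{\omega,\rho}+e^{-\mathrm i\omega t}z_t,\qquad\tilde g^{\omega,\rho}_{t+1}=\tilde g^{\omega,\rho}_t+\rho^te^{-\mathrm i\omega t}z_t.$$
Substituting the approximation of $\chi$ into (5.1) gives the sum over $t$ of the quadratic forms
$$\frac{|\Omega|}Nz_t^2+z_t\sum_{\omega,\rho}\sigma_\omega w_\rho\operatorname{Im}\Big(e^{\mathrm i\omega t}\big(g_t^{\omega,\rho}+\rho^{N-1-t}\tilde g_t^{\omega,\rho}\big)\Big).\tag{5.2}$$
The substitution changes (5.1) by at most $KN^22^{-M}$.

Do this for every component of $x$ and $u$. Let $y_t$ collect the real and imaginary parts of the new states, and let $e_t$ be the sum of the forms (5.2). For a suitable $M=O(\lambda)$, every pair with values in the cubes satisfies
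$$\mu\Big|\sum_{t=0}^Te_t-E(x,u)\Big|\le\frac{\varepsilon}{16}.\tag{5.3}$$
Thus $r=O(K\lambda\log T)$. The matrix $A$ is diagonal with entries in $[0,1]$, and $\|B_t(x,u)\|_\infty\le1$ on the cubes. All coefficients have size $2^{O(\lambda)}$, and they can be computed to $O(\lambda)$ bits in time $2^{O(\lambda)}$.

### 5.2. Step (II): The Bellman recursion

By compactness and backward induction, the functions $V_t$ are lower semicontinuous and the minima are attained. The pair described in (i) minimizes $J+\mu\sum_te_t$ subject to the dynamics and the pointwise constraints. Comparing it with an optimal pair of (2.2) and using (5.3), we get
$$J+\mu E\le J^*+\varepsilon/8.$$
So $J\le J^*+\varepsilon$. Since $|J|,|J^*|\le L(T+1)$, we also have $\mu E\le3L(T+1)$, that is, $E\le\varepsilon^2$. This proves (i).

### 5.3. Step (III): Discretization

Use a grid of mesh $h=2^{-C_1\lambda}$, where $C_1$ is a large integer, and build a layered graph as follows. All quantities are computed with error at most $h$.

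A vertex of layer $t$ is a grid point $(x,y)$ such that $x\in[-1,1]^d$, $\|y\|_\infty\le2t$, and the computed value of $\operatorname{dist}(x,\mathbb S_t)$ is at most $\varepsilon/2$.

For each such vertex and each grid point $u\in[-1,1]^m$, compute a grid point $y'$ within $2h$ of $Ay+B_t(x,u)$ in the maximum norm. Draw an arc labelled $u$ to a vertex $(x',y')$ of layer $t+1$ whenever the computed values of $\operatorname{dist}(u,\mathbb U_t)$ and $\|x'-f_t(x,u)\|$ are at most $\varepsilon/2$. Its weight is the computed value of $c_t+\mu e_t$. Vertices of layer $T$ carry the terminal weight $c_T+\mu e_T$.

Since $\|A\|_\infty\le1$, along any path $y_t$ is within $2th$ of the exact filter state. The functions $c_t+\mu e_t$ have Lipschitz constants $2^{O(\lambda)}$ on the region concerned. Hence, for $C_1$ large, the weight of every path from layer $0$ to layer $T$ is within $\varepsilon/8$ of $J+\mu E$, evaluated at its pair $(x,u)$.

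Suppose that (2.2) is feasible, and round an optimal pair to the grid. For $C_1$ large the rounded pair passes all the tests. Its leakage is at most $(d+m)(T+1)h^2$, and it satisfies $J+\mu E\le J^*+\varepsilon/4$. A shortest path therefore has weight at most $L(T+1)+\frac12$, and its pair satisfies $J\le J^*+\varepsilon/2$.

The algorithm declares infeasibility if there is no path of weight at most $L(T+1)+\frac12$. Otherwise it returns the pair of a shortest path. That pair has $\mu E\le2L(T+1)+1$, so it is an $\varepsilon$-solution. The graph has size $(T/h)^{O(r+d+m)}=2^{O(K\lambda^2\log T)}$, which proves (ii). ∎

## 6. Proofs of Theorems 4.2 and 4.4

**Sketch of the proofs.** By (3.1), a value placed in an even sample influences all the odd samples. We use this influence to store information outside the state of the plant.

- Step (I): We define register programs that write even samples and read odd ones.
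- Step (II): We simulate any such program with half as many registers.
- Step (III): We iterate until eight registers remain.
- Step (IV): We realize the last program as an instance of (2.2).

Implied constants in this section are absolute.

### 6.1. Step (I): Programs

Fix the constants
$$D:=2^{4802},\qquad Q:=64(2D+65).$$
Let $q$ be the largest multiple of 8 with $2^{3900q}\le1/\varepsilon$. Put $W:=2^{30q}$, so that $\varepsilon\le W^{-130}$. Let $k_*$ be the largest power of two not exceeding $q/(16(D+64))$.

If $c$ is small, (4.1) forces $T$ to be large. We may therefore assume that $k_*\ge1$ and $q\ge32$, and that $q$ and $k_*$ both have order $\lambda$. For the same reason,
$$\Theta:=\min\{W,\lfloor n/4\rfloor\}\ge T^{1/200}.\tag{6.1}$$
The integers $0\le\theta<\Theta$ are called *instants*.

For $0\le i<2\Theta$ put $p_i^*:=n\tan\alpha_i$. Since $0\le\alpha_i\le\pi/4$, consecutive differences of these numbers lie in $[\pi/2,\pi]$. Choose dyadic *nodes* $p_i$, of $O(q)$ bits, within $W^{-10}$ of $p_i^*$. Then
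$$1\le p_{i+1}-p_i\le4.\tag{6.2}$$
Define the kernel
$$G(\theta,\theta'):=\frac1{p_{2\theta+1}-p_{2\theta'}},$$
so that $|G|\le1$. We write $G[O,I]$ for its submatrix with rows in $O$ and columns in $I$.

A *digit* is an integer in $\{0,\dots,W-1\}$. A *word* is a multiple of $W^{-10}$ in $[-W^6/2,W^6/2)$. We identify a word $w$ with the 16 base-$W$ digits of $W^{10}w\bmod W^{16}$.

A *program with $R$ registers* is a sequence of instructions attached to an increasing arithmetic progression of instants. Each register holds a word, initially zero. Each instruction names two registers and has one of three types.

- *Compute.* The old and new contents of the two registers must satisfy a nonempty relation, given by a table. This includes guesses, tests and idling.
- *Write on channel $\kappa\in\{0,\dots,K-1\}$.* The content $a_\theta$ of the first register must satisfy $|a_\theta|\le W^2$, and it is emitted. No register changes.
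- *Read on channel $\kappa$.* The first register is overwritten with a word.

All other registers are unchanged. The *field* on channel $\kappa$ is
$$\varphi^\kappa(\theta):=\sum_{\theta'\text{ a write on }\kappa}G(\theta,\theta')a_{\theta'}.$$
The sum includes future writes, and $|\varphi^\kappa|\le W^3$. An *$\eta$-run* is an execution of the program in which every read on channel $\kappa$ at instant $\theta$ stores a word within $\eta$ of $\varphi^\kappa(\theta)$. For a program without reads we simply speak of a *run*.

### 6.2. Step (II): Halving the number of registers

For a power of two $R\ge16$, define
$$k:=\min\{k_*,R/4\},\qquad j_*:=\Big\lceil\frac R{4kK}\Big\rceil,\qquad F:=128qQ^{j_*+1},\qquad\Lambda_R:=20kKF.$$

**Proposition 6.1.** *Take an arithmetic progression of $\ell\Lambda_R$ instants, indexed from zero. Let $P$ be a program with $R$ registers and $\ell$ instructions, attached to the terms with indices $(2t+1)\Lambda_R/2$, where $0\le t<\ell$. In time $W^{O(1)}$ one can construct a program $P'$ with $R/2$ registers, attached to the whole progression, such that:*

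*(i) if $0\le\eta\le W^{-4}$ and one of $P,P'$ has an $\eta$-run, then the other has an $(\eta+W^{-7})$-run;*

*(ii) the $t$-th block of $\Lambda_R$ instructions of $P'$ depends on the instructions of $P$ only through the $t$-th one.*

We call $P$ the *guest* and $P'$ the *host*. The proof occupies the rest of this subsection.

**Lanes and packets.** Choose $R/(4k)$ distinct pairs $(j,\kappa)$ with $1\le j\le j_*$ and $0\le\kappa<K$, and call them *lanes*. The lane $(j,\kappa)$ uses channel $\kappa$ at time scale $Q^j$. Split the $16R$ digits of the guest into *packets* of $k$ digits, and assign 64 packets to each lane.

The host has a *buffer* of $k$ registers for each lane. It also has one scratch register and two operand registers. This uses $R/4+3\le R/2$ registers. A buffer holds one packet at a time, while the other 63 packets of the lane are stored in the field.

**The schedule.** Divide the host's instructions into *frames*, numbered from zero. Each frame consists of $K$ slots of $10k$ instructions. A block of $\Lambda_R$ instructions consists of $2F$ frames.

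The lane $(j,\kappa)$ owns slot $\kappa$ in each frame whose number is congruent to $Q^{j-1}$ modulo $Q^j$. These slots are its *ticks*, and different lanes have different ticks. The instant of the $5k$-th instruction of a tick is its *port*. The $t$-th guest instant is the first instant of frame $(2t+1)F$, and that frame contains no tick.

*Turn $i$* of the lane consists of the frames with numbers in $[2qQ^ji,\,2qQ^j(i+1))$. It contains $2q$ ticks and belongs to packet $i\bmod64$. Each half of a block is a union of turns, and contains a turn of every packet.

Whenever turns $i$ and $i+64$ both exist, they form a *link* $e$. We use the following terms.

- $I_e$ is the set of the last $q$ ports of turn $i$.
- $O_e$ is the set of the first $q$ ports of turn $i+64$.
- The *neighbourhood* of $e$ is the union of the turns $i-D,\dots,i+64+D$ of its lane.
- Two links of one lane are *adjacent* if their indices satisfy $0<|i-i'|\le D+64$.
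- A *coarser port* for $e$ is a guest instant, or a port of a lane $(j',\kappa)$ with $j'>j$.

Coarser ports lie in frames congruent to $0$ or $Q^j$ modulo $Q^{j+1}$, with at most one in each frame. The number of coarser ports in the neighbourhood of $e$ is therefore at most
$$2\Big(\frac{2q(2D+65)}Q+1\Big)=\frac q{16}+2\le\frac q8.\tag{6.3}$$

The next lemma allows all the links to operate simultaneously.

**Lemma 6.2.** *One can compute, in time $W^{O(1)}$, rational matrices $X_e\in\mathbb R^{q\times k}$ and $Z_e\in\mathbb R^{k\times q}$ with the following properties.*

*(a) The columns of $X_e$ have norm at most $1$, the rows of $Z_e$ have $\ell^1$-norm at most $W^2$, and $Z_eG[O_e,I_e]X_e$ is the identity.*

*(b) If $e$ and $e'$ are adjacent, then $Z_eG[O_e,I_{e'}]X_{e'}=0$.*

*(c) Let $\theta$ be a coarser port for $e$, or a host instant outside the neighbourhood of $e$. Then the entries of $G[\theta,I_e]X_e$ have modulus at most $W^{-19}$, and those of $Z_eG[O_e,\theta]$ have modulus at most $W^{-18}$.*

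*Proof.* Treat the links of each lane in $D+65$ rounds, according to their indices modulo $D+65$. Links in the same round are not adjacent.

For the current link $e$, let $\mathcal X\subset\mathbb R^{I_e}$ be the space of vectors $a$, and $\mathcal Z\subset\mathbb R^{O_e}$ the space of vectors $b$, that satisfy the following conditions.

1. For $0\le s<q/8$: $\ \sum_{\theta\in I_e}a_\theta p_{2\theta}^s=0$ and $\sum_{\theta\in O_e}b_\theta p_{2\theta+1}^s=0$.
2. For each coarser port $\theta$ in the neighbourhood of $e$: $\ G[\theta,I_e]a=0$ and $b^\top G[O_e,\theta]=0$.
3. For each adjacent link $e'$ already treated: $\ Z_{e'}G[O_{e'},I_e]a=0$ and $b^\top G[O_e,I_{e'}]X_{e'}=0$.

We have $2(D+64)k\le q/8$. Together with (6.3), this shows that each space has codimension at most $3q/8$.

Let $\Delta$ be the distance between consecutive ports of the lane, and put $H:=G[O_e,I_e]$. By (6.2), consecutive row nodes of $H$ are at least $2\Delta$ apart, and so are consecutive column nodes. The link lies within 65 turns, so any row node and any column node are at most $\min\{1040q\Delta,8W\}$ apart. Lemma A.2 shows that $H$ is invertible and
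$$\|H^{-1}\|\le8qW2^{24q}.$$

The space $\mathcal X\cap H^{-1}\mathcal Z$ has dimension at least $q/4\ge k$. Choose in it $k$ orthogonal rational vectors with norms in $[\frac12,1]$, and take them as the columns of $X_e$. Put
$$Z_e:=\big((HX_e)^\top HX_e\big)^{-1}(HX_e)^\top.$$
Then $Z_eHX_e$ is the identity, the rows of $Z_e$ lie in $\mathcal Z$, and $\|Z_e\|\le2\|H^{-1}\|$. Each row has $\ell^1$-norm at most $16q^{3/2}2^{24q}W\le W^2$. This proves (a), and condition 3 gives (b).

For a coarser port inside the neighbourhood, (c) follows from condition 2. Now let $\theta$ lie outside the neighbourhood. Its two nodes are at distance at least $2qD\Delta$ from all the nodes of $H$. The column nodes of $H$ span at most $8q\Delta$, and so do the row nodes. By condition 1 and Lemma A.3, for $a\in\mathcal X$ and $b\in\mathcal Z$,
$$|G[\theta,I_e]a|\le(4/D)^{q/8}\|a\|_1=W^{-20}\|a\|_1,\qquad|b^\top G[O_e,\theta]|\le W^{-20}\|b\|_1.$$
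With (a), this gives (c).

Each link requires rational linear algebra on $O(q)$ nodes and on the matrices of boundedly many links from earlier rounds. The number of rounds is an absolute constant. Hence all bit lengths are $q^{O(1)}$, and the total time is $W^{O(1)}$. ∎

**The host program.** In each of its turns, a lane does the following.

1. *Receive.* It clears its buffer. If the turn has an incoming link $e$, then at each port in $O_e$ it reads into the scratch register. It multiplies the value read by the corresponding column of $Z_e$ and adds the result to the buffer. At the end of the $q$-th tick it replaces each buffer entry by the nearest digit.
2. *Exchange.* This also takes place in the $q$-th tick. Suppose that the turn lies in block $t$. Consider those digits of the packet that belong to the two registers named by guest instruction $t$. In the first half of the block, these digits are copied to the corresponding positions of the operand registers. In the second half, they are overwritten from those positions.
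3. *Send.* If the turn has an outgoing link $e$, let $v_e$ be the vector of digits now in the buffer. At each port in $I_e$, the lane forms the corresponding entry of $X_ev_e$ in the scratch register and writes it.

At the $t$-th guest instant, the host executes guest instruction $t$ on the operand registers. All remaining instructions are idle.

Each elementary update involves two registers, and its result is rounded to the nearest word. A tick needs at most $k+1$ instructions before its port and $3k$ after it, so the slots are long enough. The link amplitudes are at most $W^2$. If reads have error at most 1, all partial sums are at most $2W^5$, so there is no overflow. The tables have size $W^{O(1)}$. The link matrices do not depend on the guest's instructions, which proves (ii).

**Error estimates.** Suppose that the host's writes are formed as above, from arbitrary digit vectors $v_e$ and arbitrary guest amplitudes bounded by $W^2$. There are at most $W$ writes and at most $W$ links, and $\|v_e\|_1\le W^2$. Each link write has rounding error at most $kW^{-10}\le W^{-9}$. Thus, on each channel,
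$$\Big|\varphi_{\rm host}(\theta)-\varphi_{\rm guest}(\theta)-\sum_eG[\theta,I_e]X_ev_e\Big|\le W^{-8},\tag{6.4}$$
where the sum runs over the links on that channel.

A guest instant $\theta$ is a coarser port for every link. At such an instant, Lemma 6.2(c) gives
$$|\varphi_{\rm host}(\theta)-\varphi_{\rm guest}(\theta)|\le W^{-16}+W^{-8}\le W^{-7}.\tag{6.5}$$

Next let $e\ne e'$ be links on the same channel. We claim that every entry of $Z_eG[O_e,I_{e'}]X_{e'}$ has modulus at most $W^{-17}$. There are three cases.

- If the links are adjacent, the matrix is zero by (b).
- If $e'$ lies in a coarser lane, or is a nonadjacent link of the same lane, then (c) for $e$ applies to every instant of $I_{e'}$. The columns of $X_{e'}$ have $\ell^1$-norm at most $W$, which gives the claim.
- If $e'$ lies in a finer lane, then (c) for $e'$ applies to every instant of $O_e$. The rows of $Z_e$ have $\ell^1$-norm at most $W^2$, which gives the claim.

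Apply $Z_e$ to (6.4) on $O_e$. The other links, the guest's writes and the rounding contribute, in this order, the three terms in
$$\big\|Z_e\,\varphi_{\rm host}|_{O_e}-v_e\big\|_\infty\le W^{-14}+W^{-15}+W^{-6}.$$
Read errors of at most $W^{-3}$ add at most $W^{-1}$. Rounding in the buffer adds at most $qW^{-10}$. The total is less than $\frac12$. We conclude:
$$\text{if the reads on }O_e\text{ have error at most }W^{-3},\text{ the received packet is exactly }v_e.\tag{6.6}$$

**Proof of Proposition 6.1(i).** Suppose first that the host has an $\eta$-run. Buffer entries are always replaced by digits before they are sent. The writes therefore have the form assumed above, whatever values were read. In particular, the dependence of the field on future writes causes no circularity. By (6.6), every packet is preserved from each of its turns to the next.

Hence the first half of block $t$ loads the two named guest registers, the middle instruction acts on them, and the second half stores them. The contents of the packets at the ends of the blocks form an execution of the guest. By (6.5), it is an $(\eta+W^{-7})$-run.

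Conversely, suppose that the guest has an $\eta$-run. This run determines the packet $v_e$ that each link ought to carry. These packets and the guest's amplitudes determine all the writes of the host, and hence its fields. Let each link read return a word nearest to this field. Let each guest instruction act as it does in the given run.

By (6.6) and induction on time, the buffers hold the intended packets, and the host makes exactly the prescribed writes. The link reads have error at most $W^{-10}$. By (6.5), the other reads have error at most $\eta+W^{-7}$. This completes the proof of Proposition 6.1. ∎

### 6.3. Step (III): Reduction to eight registers

From now on, $R$ is the largest power of two satisfying
$$R\le\frac{Kk_*\log T}{400\log Q}.$$
Then $R\ge16$, and $R$ has order $K\lambda\log T$. Let $P$ be any program with $R$ registers that has only compute instructions, and has length $\ell\le(K\lambda)^{10}$.

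We apply Proposition 6.1 with $R'=R,R/2,\dots,16$ registers in succession. At each stage $j_*\le1+R'/(4k_*K)$, and there are $O(\log(K\lambda))$ stages. The final length $\ell_*=\ell\prod_{R'}\Lambda_{R'}$ therefore satisfies
$$\log\ell_*\le O\big(\log^2(K\lambda)\big)+\frac{R\log Q}{2k_*K}\le\Big(O(c)+\frac1{800}\Big)\log T.$$
If $c$ is small, (6.1) gives $\ell_*\le\Theta$.

Attach the final program to the instants $0,\dots,\ell_*-1$. This fixes the instants of all the intermediate programs, which can then be constructed one after another, starting from $P$. We obtain a program $P_*$ with eight registers. There are fewer than $W$ stages, so Proposition 6.1 gives
$$\begin{aligned}P\text{ has a run}&\ \Longrightarrow\ P_*\text{ has a }W^{-6}\text{-run},\\P_*\text{ has a }4W^{-6}\text{-run}&\ \Longrightarrow\ P\text{ has a run}.\end{aligned}\tag{6.7}$$

### 6.4. Step (IV): The optimal control problem

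For each instant $\theta$ put
$$\gamma_{2\theta}:=(-1)^\theta W^{-3}\cos\alpha_{2\theta},\qquad\gamma_{2\theta+1}:=\frac{(-1)^\theta W^{-3}}{\cos\alpha_{2\theta+1}}.$$
Given the amplitudes of the writes of $P_*$, define a signal $\bar z$ with zero leakage as follows. Set $\bar z^\kappa_{2\theta}=\gamma_{2\theta}a_\theta$ if instruction $\theta$ writes on channel $\kappa$. Set all other even samples to zero, and define the odd samples by (3.1).

At most $W$ even samples are nonzero, and each has modulus at most $W^{-1}$. So $|\bar z_t|\le1$ for all $t$, by Lemma 3.2. The identity $\sin(\alpha-\beta)=\cos\alpha\cos\beta\,(\tan\alpha-\tan\beta)$ turns (3.1) into
$$\frac{\bar z^\kappa_{2\theta+1}}{\gamma_{2\theta+1}}=\sum_{\theta'\text{ a write on }\kappa}\frac{a_{\theta'}}{p^*_{2\theta+1}-p^*_{2\theta'}}.$$
Replacing $p^*$ by $p$ changes each coefficient by at most $2W^{-10}$. Therefore
$$\big|\bar z^\kappa_{2\theta+1}/\gamma_{2\theta+1}-\varphi^\kappa(\theta)\big|\le W^{-6}.\tag{6.8}$$

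Encode the contents of the eight registers bijectively by the multiples of $W^{-128}$ in $[0,1)$, and call these numbers *codes*. Assign instruction $\theta$ to the time

- $t=2\theta K$ if it computes,
- $t=2\theta K+\kappa$ if it writes on channel $\kappa$,
- $t=(2\theta+1)K+\kappa$ if it reads on channel $\kappa$.

For $t=Ki+\kappa<T$, let $\Gamma_t\subset\mathbb R^3$ be the set of triples $(s,\zeta,s')$ in which $s$ and $s'$ are codes and the following condition holds.

| Instruction at time $t$ | Condition on $(s,\zeta,s')$ |
|---|---|
| compute | $s\to s'$ obeys the instruction, and $\zeta=0$ |
| write | $s'=s$, the emitted word $a$ has $\lvert a\rvert\le W^2$, and $\zeta=\gamma_ia$ |
| read | $s'$ arises from $s$ by storing a word within $2W^{-6}$ of $\zeta/\gamma_i$ |
| none, $i$ even | $s'=s$ and $\zeta=0$ |
| none, $i$ odd | $s'=s$ and $\lvert\zeta\rvert\le1$ |

At $t=0$, where the instruction is idle, we also require that $s$ encode the zero registers. Each $\Gamma_t$ is a union of $W^{O(1)}$ explicit points and segments, and it meets $[-1,1]^3$.

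Take the plant, the boxes and the stop set of Theorem 4.2, with the costs
$$c_t(x,u):=\operatorname{dist}\big((x^{(1)},x^{(2)},u^{(1)}),\Gamma_t\big),\qquad c_T:=0.$$
These costs are 1-Lipschitz and bounded by 4. Since $W,T\le2^\lambda$, the construction and the queries take the time stated in the theorem.

**Proposition 6.3.** *If $P$ has a run, this instance has a feasible pair of zero cost. If the instance has an $\varepsilon$-admissible pair with $c_t(x_t,u_t)\le2\varepsilon$ for all $t$, then $P$ has a run.*

*Proof.* If $P$ has a run, take a $W^{-6}$-run of $P_*$ from (6.7). Let $x_t^{(1)}$ be the code of its registers just before time $t$. Let $x^{(2)}=\bar z$ and $u_t=x_{t+1}$. This pair is feasible, and by (6.8) its cost is zero.

For the second assertion, choose $(s_t,\zeta_t,s_t')\in\Gamma_t$ within $2\varepsilon$ of $(x_t^{(1)},x_t^{(2)},u_t^{(1)})$. Then
$$|s_t'-s_{t+1}|\le5\varepsilon<W^{-128},$$
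so $s_t'=s_{t+1}$. The codes thus describe an execution of $P_*$. Let $\bar z$ be the signal built from its writes. The even samples of $\bar z$ are the corresponding $\zeta_t$.

Let $z^\circ$ be the orthogonal projection of $x^{(2)}$ onto the signals with zero leakage. Then $\|z^\circ-x^{(2)}\|\le\varepsilon$, and hence $|z^\circ_t-\zeta_t|\le3\varepsilon$ for $t<T$. Apply Lemma 3.2 and the Cauchy–Schwarz inequality to $z^\circ-\bar z$. At the time $t$ of each read we obtain
$$|\zeta_t-\bar z_t|\le3\varepsilon(1+\sqrt n)\le6\sqrt\varepsilon\le W^{-9},$$
where we used $n\le T\le1/\varepsilon$.

Since $|\gamma_{2\theta+1}|\ge W^{-3}$, this estimate and (6.8) show that each stored word is within $4W^{-6}$ of the field. The execution is a $4W^{-6}$-run, and (6.7) applies. ∎

### 6.5. Proof of Theorem 4.2

A register holds $480q$ bits. If $c$ is small, $R-1$ registers therefore hold an assignment to any $v\le cK\lambda^2\log T$ variables.

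Let $P$ guess the contents of these registers, and use the last register as a flag. For each clause, $P$ clears the flag, takes its logical OR with each of the three literals, and tests that it equals one. This program has at most $R+5(2v)^3\le(K\lambda)^{10}$ compute instructions. It has a run exactly when the formula is satisfiable. Proposition 6.3 completes the proof. ∎

### 6.6. Proof of Theorem 4.4

For the upper bound, use the filter of §5.1 with $KN^22^{-M}\le\varepsilon^2/8$. Keep its state and the running sum of (5.2) on a grid of mesh $2^{-O(\lambda)}$, fine enough that the total error is at most $\varepsilon^2/4$. Accept if the final sum is at most $\varepsilon^2/2$. This monitor has $2^{O(K\lambda^2\log T)}$ states.

For the lower bound we use the fooling set argument of communication complexity [KN97]. For lists $g,g'$ of $R$ words, let $P_{g,g'}$ load $g$ with $R$ instructions, and then test with $R$ more instructions that the registers equal $g'$. It has a run exactly when $g=g'$.

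Let $t_*:=K\ell_*$. By Proposition 6.1(ii), the sets $\Gamma_t$ of the resulting instance depend only on $g$ for $t<t_*$, and only on $g'$ for $t\ge t_*$.

For each $g$, choose a feasible pair of zero cost for $P_{g,g}$, and an accepting computation of the monitor on its second state component. Record the code $x_{t_*}^{(1)}$ and the state of the monitor just before time $t_*$.

Suppose that $g$ and $g'$ have the same record. Follow the state trajectory of $g$ before $t_*$ and that of $g'$ from $t_*$ onward, and put $u_t=x_{t+1}$. The monitor accepts the second component of this trajectory, so the pair is $\varepsilon$-admissible. It has zero cost in the instance of $P_{g,g'}$. Proposition 6.3 gives $g=g'$.

The records are therefore distinct, and
$$|\mathcal Q|\ge W^{16R-128}\ge2^{240qR}.$$
Since $qR$ has order $K\lambda^2\log T$, the theorem follows. ∎

## 7. An example

Consider the nonsmooth system of [KPCB19, §6.2],
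$$x_{t+1}=f(x_t,u_t)=\begin{pmatrix}x_t^{(1)}(1-u_t)\\\|x_t\|\,u_t\end{pmatrix},\qquad u_t\in[0,1],$$
with stage cost $\|x_t\|^2+u_t^2$ and a prescribed initial state in the unit disc. Add a fixed number of stop bands on the control and on both state components, and suppose that the problem is feasible.

For $u\in[0,1]$ we have $(1-u)^2+u^2\le1$. Hence $f(\cdot,u)$ is 1-Lipschitz and preserves the unit disc.

Run the algorithm of Theorem 4.1 with tolerance $\delta$. Clip the resulting control to $[0,1]$ and apply it to the true system from the prescribed initial state. The states move by $O(T\delta)$, the cost by $O(T^2\delta)$, and $\sqrt E$ by $O(T^{3/2}\delta)$.

Take $\delta$ to be a small constant times $T^{-3}$. In time $2^{O(\log^3T)}$ we obtain a trajectory that satisfies the dynamics and the control bounds exactly. Its leakage is at most $T^{-2}$, and its cost is at most $J^*+1/T$. No adjoint inclusion has to be solved.

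## Appendix A. Auxiliary Lemmas

The first lemma is a version of the standard construction of exponential sums by quadrature; compare [BM05, GMR19]. We use the convention $0^0=1$.

**Lemma A.1.** *For integers $N,M\ge2$ there are $O(M\log N)$ rational nodes $\rho\in[0,1]$ and real weights with $\sum_\rho|w_\rho|\le M6^M$ such that*
$$\Big|\frac1{N\sin(\pi\tau/N)}-\sum_\rho w_\rho(\rho^{\tau-1}+\rho^{N-1-\tau})\Big|\le2^{-M}\qquad\text{for }1\le\tau<N.$$
*The weights can be computed to $b$ bits in time $(N2^{M+b})^{O(1)}$.*

*Proof.* Euler's integral is $\int_0^\infty\rho^{\tau-1}(1+\rho^N)^{-1}d\rho=\pi/(N\sin(\pi\tau/N))$. Substituting $1/\rho$ for $\rho$ on $(1,\infty)$ gives
$$\frac1{N\sin(\pi\tau/N)}=\int_0^1(\rho^{\tau-1}+\rho^{N-1-\tau})\,\frac{d\rho}{\pi(1+\rho^N)}.$$
Cut $[0,1]$ at the points $1-(2/3)^i$, until the last interval has length at most $1/(2N)$. On each interval interpolate at $M$ equally spaced nodes. Take as weights the integrals of the Lagrange basis polynomials against the measure above.

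Consider an interval of length $h$ with right endpoint $\beta$. The interpolation error for $\rho^s$ vanishes if $s<M$. For $M\le s\le N$ it is at most $\binom sM\beta^{s-M}h^M$. On the last interval this is at most $(Nh)^M\le2^{-M}$. On the others $h=(1-\beta)/2$, and the binomial theorem gives the same bound. The measure has mass at most $1/\pi$, so the asserted estimate follows.

Each Lagrange basis polynomial is bounded on its interval by $2^{M-1}(M-1)^{M-1}/(M-1)!\le6^M$. This bounds the weights. Riemann sums compute them within the stated time. ∎

**Lemma A.2.** *Let $x_1<\dots<x_q$ and $y_1<\dots<y_q$ have consecutive differences at least $\delta$. Suppose that $0<|x_i-y_j|\le\ell\le520q\delta$ for all $i,j$. Then $H=(1/(x_i-y_j))_{i,j}$ is invertible, and $\|H^{-1}\|\le q\ell\,2^{24q}$.*

*Proof.* The inversion formula for Cauchy matrices [Sch59] gives
$$|(H^{-1})_{ji}|=|x_i-y_j|\prod_{s\ne j}\frac{|x_i-y_s|}{|y_j-y_s|}\prod_{s\ne i}\frac{|y_j-x_s|}{|x_i-x_s|}.$$
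The first product is at most
$$\frac{(520q)^{q-1}}{(j-1)!\,(q-j)!}\le\frac{(1040q)^{q-1}}{(q-1)!}\le(1040e)^q\le2^{12q},$$
and the same bound holds for the second. So every entry of $H^{-1}$ has modulus at most $\ell\,2^{24q}$. ∎

The last lemma is the usual multipole estimate; compare [GR87].

**Lemma A.3.** *Suppose that $\sum_ia_iy_i^s=0$ for $0\le s<M$. If $|y_i-y_1|\le\vartheta|x-y_1|$ and $|x-y_i|\ge1$ for all $i$, then*
$$\Big|\sum_i\frac{a_i}{x-y_i}\Big|\le\vartheta^M\|a\|_1.$$

*Proof.* Use the identity
$$\frac1{x-y_i}=\sum_{s<M}\frac{(y_i-y_1)^s}{(x-y_1)^{s+1}}+\Big(\frac{y_i-y_1}{x-y_1}\Big)^M\frac1{x-y_i}.$$
Multiply by $a_i$ and sum over $i$. The polynomial part vanishes, and the remainder is at most $\vartheta^M\|a\|_1$. ∎
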